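# ZoomElim: Action-Only Zooming Regret on Infinite State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive discretization lets a reinforcement learner pay only for the actions that are nearly optimal. Existing guarantees also pay for the states, either through their dimension in the regret exponent or, in the action-only analysis of ZoomQ, through their number. We present ZoomElim, which stores a list of candidate policies and partitions the action space at any state using the actions those policies would take there. Suppose that $Q^\star$ is Lipschitz in the action, that a class $\mathcal F$ contains an optimal policy and its value function, and that the state distributions have approximate rank $M$. On an arbitrary state space, the regret after $K$ episodes of length $H$ is then

$$\tilde{\mathcal O}\Big(\mathrm{poly}(H,M)\,(\log 2|\mathcal F|)^{\frac1{z_A+2}}K^{\frac{z_A+1}{z_A+2}}\Big),$$

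where $z_A$ is the action zooming dimension. The exponents of $K$ and $\log|\mathcal F|$ are optimal. The result needs no metric on states, no continuity of the transitions, and no Bellman completeness. It covers block MDPs, low-rank MDPs with unknown features, and nonlinear dynamics with Gaussian noise.

## 1 Introduction

In many control problems few actions are good at any one state, yet every action is good at some state. A learner should profit from the first fact despite the second. The action zooming dimension $z_A$ of Iyadomi et al. measures the near-optimal actions one state at a time. For a tabular version of their algorithm ZoomQ, with $S$ states and actions in $[0,1]^{d_A}$, their Theorem 4 states the regret bound

$$\tilde{\mathcal O}\Big(H(SH^2)^{\frac1{z_A+2}}K^{\frac{z_A+1}{z_A+2}}+H^2S^{\frac2{d_A+2}}(KH)^{\frac{d_A}{d_A+2}}\Big).\tag{1}$$

This says nothing when $S$ is infinite, and they leave open whether a partition that generalizes across states can attain an action-only rate.

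The obvious partitions do not. A separate partition for each state never refines if states never recur. A shared partition must resolve the union of all near-optimal sets, which can be the whole action space (Iyadomi et al., Remark 12). A joint state-action partition puts the state dimension in the exponent.

We answer the question under realizability and low rank, two standard conditions for generalization across states. The counts that refine our partition at a state come from candidate policies, so they exist even at states that were never visited.

**Contributions.**

- **Method.** ZoomElim combines this partition with elimination by average Bellman errors (Section 3). It does not need to know $z_A$.
- **Theory.** We prove the rate $K^{(z_A+1)/(z_A+2)}$ with no dependence on $S$ and no second term (Theorem 5). A variant holds under low Bellman rank (Theorem 6), and Proposition 8 shows that the exponents are optimal.
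- **Applications.** For nonlinear systems with Gaussian noise, the rank is polylogarithmic in $K$ for every fixed state dimension (Corollary 7).

**Related Work.** *Adaptive discretization and zooming.* Zooming originates in Lipschitz bandits (Kleinberg et al., 2019; Slivkins, 2014). In episodic RL, Cao and Krishnamurthy (2020) and Sinclair et al. (2023) obtain rates in a joint state-action zooming dimension. Krishnamurthy et al. (2020) handle arbitrary contexts and policy classes for $H=1$. Their coefficient counts the actions of near-optimal policies, which can include poor actions. Refining a cell according to the probability mass it has received appears in Podimata and Slivkins (2021). Counting the actions that earlier policies would have taken appears in Xu and Zeevi (2020). Our partition combines these two ideas.

*Low rank and elimination.* Policy-value classes, average Bellman errors, and the volumetric progress argument are due to Jiang et al. (2017). The closest algorithm is AVE (Dong et al., 2020), which attains $\sqrt K$ regret with finitely many actions using the low-variance exploration of Dudík et al. (2011). We take from AVE the plan of eliminating at several accuracies and checking an exploration distribution before using it. Two difficulties are new here. Bias and variance must be controlled by per-state gaps that are never observed. Also, only $Q^\star$ is Lipschitz, so refining the partition can change the Bellman error of a wrong hypothesis arbitrarily.

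*Continuous actions with rich observations.* Sample complexity bounds are known under linear embeddability (Agarwal and Zhang, 2022), for low-rank transitions that are smooth in the action (Bennett et al., 2024), and for Lipschitz latent dynamics (Song et al., 2024). These bounds do not adapt to a zooming dimension.

## 2 Preliminaries

**Markov decision processes.** The state space $\mathcal S$ is a standard Borel space, and $\mathcal A=[0,1]^{d_A}$ carries the $\ell_\infty$ norm. Rewards lie in $[0,1]$ and may be random. Rewards and transitions may depend on the stage $h\in[H]$. Initial states are independent draws from an unknown law. Policies are Markov and may randomize, and all functions are measurable. We write

$$\mathrm{Reg}(K)=\sum_{k=1}^K\Big(V_1^\star(s_1^k)-\sum_{h=1}^H r_h^k\Big),\qquad \mathrm{gap}_h(s,a)=V_h^\star(s)-Q_h^\star(s,a).$$

**Assumption 1 (Action-Lipschitz $Q^\star$).** *For a known $L_A\ge1$, each function $Q_h^\star(s,\cdot)$ is $L_A$-Lipschitz.*

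**Boxes and zooming.** A *box* is a dyadic subcube $C$ of $\mathcal A$, and $w(C)$ is its side. Boxes are half-open except at the upper boundary of $\mathcal A$, so those of a given side partition $\mathcal A$. Distinct boxes have distinct centers.

**Definition 2 (Action zooming dimension; Iyadomi et al.).** *Fix $c\ge2^{d_A}$. Then $z_A\in[0,d_A]$ is the least $z\ge 0$ such that, for all $h$, $s$ and $r\in(0,1]$, the set $\{a:\mathrm{gap}_h(s,a)\le(4H+6)L_Ar\}$ has $r$-packing number at most $cr^{-z}$.*

Our main bound uses a finer quantity that averages over states. For a slack $u\ge1$ and $\varepsilon\in(0,1]$, let

$$N_h(s,\varepsilon)=\#\Big\{C:\ uL_Aw(C)\ge\varepsilon+\tfrac1H\inf_{a\in C}\mathrm{gap}_h(s,a)\Big\},\qquad N(\varepsilon)=\max_h\sup_\pi\mathbb E^\pi N_h(s_h,\varepsilon).\tag{2}$$

The function $N$ is nonincreasing. It is at least $1$, since the box $\mathcal A$ is always counted.

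**Function approximation.** The learner has a finite class $\mathcal F$ of pairs $(\pi,V)$, with $\pi:\mathcal S\to\mathcal A$ and $V:\mathcal S\to[0,H]$. A *hypothesis* $f\in\mathcal F^H$ selects a pair $(\pi_{f,h},V_{f,h})$ for each stage, and $V_{f,H+1}=0$. Put $\zeta=K^{-1/2}$.

**Assumption 3 (Realizability).** *Some hypothesis $f^\star$ satisfies $|V_{f^\star,h}(s)-V_h^\star(s)|\le\zeta$ and $\mathrm{gap}_h(s,\pi_{f^\star,h}(s))\le\zeta$ for all $h,s$.*

The tolerance lets us replace an infinite class by a finite net. The class need not represent $Q^\star$, whose dependence on the action remains nonparametric.

**Assumption 4 (Occupancy rank).** *For a known $M$ and each $h$, there is a linear space of finite signed measures, of dimension at most $M$, that comes within $\zeta$ in total variation norm of the law of $s_h$ under every policy.*

This is an approximate, state-only form of low occupancy complexity (Du et al., 2021). It holds in any low-rank MDP, where the kernels $P_h(\cdot\mid s,a)$ lie in the span of $M$ measures. The learner does not know the space.

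## 3 The ZoomElim Algorithm

In this section and in Appendices A.1–A.6, we divide all rewards, values and gaps by $H$, so that values and gaps lie in $[0,1]$. For a large universal constant $C_0$, set

$$\iota=\lceil C_0\log(2KHM/\delta)\rceil,\quad \ell=\iota+\log|\mathcal F|,\quad b=M\iota,\quad X=H^3b^4\ell,$$

$$\tau_j=2^{-j},\quad \theta_j=\tau_j/H,\quad \eta_j=\theta_j/(200\sqrt b),\quad n_j=\lceil C_0\ell/\theta_j^2\rceil .$$

We call $j$ the *level*. Let $J$ be the largest integer with $\tau_J^2\ge X/K$. If $K<4X$ the algorithm plays arbitrarily. Otherwise $1\le J\le\iota$ and $\eta_J\ge\zeta$.

A *prefix* $\nu$ of stage $h\in[H+1]$ is a policy for stages $1,\dots,h-1$. We write $\nu[\phi]=\mathbb E^\nu\phi(s_h)$, and $\hat\nu[\phi]$ for the corresponding average over a batch of episodes. The *residual* of $f$ at stage $t$ is

$$e_t(f)=V_{f,t}(s_t)-r_t-V_{f,t+1}(s_{t+1})\in[-2,1].$$

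### 3.1 Partition, rounding, and exploration

Let $L$ be the least number of the form $2^k$, $k\in\mathbb Z$, with $L\ge L_A/H$. Put $\omega(C)=\min\{1,Lw(C)\}$, which bounds the variation of the gap over $C$. Give $C$ the integer *capacity* $1/\omega(C)$, and call it *full* when it holds that many points.

Take a list of maps $\pi_1,\dots,\pi_m:\mathcal S\to\mathcal A$ with $m\ge H$. At a state $s$, start with all boxes empty. For $p=1,\dots,m$, put the point $\pi_p(s)$ into the largest box that contains it and is not yet full. Call this box $C_p(s)$; the point counts toward this box only. The list defines three objects.

- **Resolution.** $\rho_p(s,a)$ is the value of $\omega$ on the largest box containing $a$ that is not full after $p$ insertions.
- **Rounding.** The action $a$ is rounded to the center of $\bar C(s,a)$, the smallest box containing $a$ that is full at the end. This box exists because $\mathcal A$ has capacity at most $H$.
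- **Exploration.** The kernel $q(\cdot\mid s)$ plays the center of $C_p(s)$ for a uniform $p\in[m]$.

For a list used at stage $h$, we abbreviate $\rho_p^f(s)=\rho_p(s,\pi_{f,h}(s))$ and $\bar C_f(s)=\bar C(s,\pi_{f,h}(s))$.

### 3.2 The main loop

The algorithm keeps a set $\mathcal G$ of surviving hypotheses, initially $\mathcal F^H$. It also stores prefixes, initially none, each with a *tag* in $[J]$. A stored prefix is never modified. Let $\mathcal R_{j,h}$ be the set of stored prefixes of stage $h$ with tag at least $j$.

Each pair $(j,h)$ has a rounding map, initially the identity. We write $\pi^j_{f,h}$ for $\pi_{f,h}$ followed by this map, and set $\pi^0_f=\pi_f$. Each pair is either *fresh* or *stale*, and all start fresh.

**Algorithm 1: ZoomElim** (stopped after $K$ episodes)

1. While some pair is stale, call $\mathrm{Build}(j,h)$ on a stale pair with the smallest $j$.
2. Call $\mathrm{Complete}_J$ on the empty prefix, and play the returned policy in all remaining episodes.

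Whenever a prefix of stage $t$ is stored with tag $i$, mark $(1,t),\dots,(i,t)$ stale, abandon all calls in progress, and go to line 1.

### 3.3 When to store a prefix

The routine $\mathrm{Test}_i(\sigma,f,h)$ plays the policy $\sigma$ for up to $n_i$ episodes. It *fails and reports $t$* as soon as the running sum of $e_t(f)$ exceeds $n_i\theta_i$ for some $t\ge h$. Otherwise it passes. $\mathrm{Test}_0$ passes without playing.

A failure exposes a prefix on which $f$ has a large Bellman error. That prefix may be too costly to replay at the current accuracy. The next routine therefore lowers the level along the episode until it finds one that is both informative and affordable.

**$\mathrm{Certify}_j(\nu,f)$**, for $\nu$ of stage $h\le H$

1. Let $\sigma$ be $\nu$ followed by $\pi_f^j$. If $\mathrm{Test}_j(\sigma,f,h)$ passes, return $\sigma$.
2. Otherwise set $i=j$ and $t_0=h$, and repeat the following.
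   - For $t_0\le t\le H$, let $\sigma^t$ follow $\sigma$ before stage $t$ and $\pi_f^{i-1}$ from stage $t$ on.
   - By bisection with $\mathrm{Test}_{i-1}(\sigma^t,f,h)$, find $t_1\in\{t_0,\dots,H+1\}$ such that index $t_1-1$ passed and index $t_1$ failed. The endpoints $t_0-1$ and $H+1$ count as a pass and a failure, respectively. No monotonicity is needed.
   - Give tag $i$ to the stages $t_0,\dots,t_1-1$. If $t_1=H+1$, leave the loop. Otherwise replace $(\sigma,t_0,i)$ by $(\sigma^{t_1},t_1,i-1)$.
3. The final $\sigma$ has failed a test, which reported a stage $t$. Store the stage-$t$ prefix of $\sigma$ with the tag of $t$.

To replay a prefix cheaply we also need a good continuation, which we find by optimism.

**$\mathrm{Complete}_j(\nu)$**, for $\nu$ of stage $h$

If $h=H+1$, return $\nu$. Otherwise let $\sigma_0$ be any policy extending $\nu$, do the following for $i=1,\dots,j$, and return $\sigma_j$.

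1. Play $\sigma_{i-1}$ for $n_i$ episodes, and choose $f_i\in\arg\max_{f\in\mathcal G}\hat\nu[V_{f,h}]$.
2. Set $\sigma_i=\mathrm{Certify}_i(\nu,f_i)$.
3. Delete from $\mathcal G$ every $f$ with $\hat\nu[V_{f,h}]<\hat\nu[V_{f_i,h}]-5\tau_i$.

### 3.4 When to stop refining

**$\mathrm{Build}(j,h)$**, with $\mathcal R=\mathcal R_{j,h}$ and $\eta=\eta_j$

1. For each $\nu\in\mathcal R$, set $\sigma_\nu=\mathrm{Complete}_{j-1}(\nu)$. Set $m=\lceil1/\eta\rceil$.
2. Play each $\sigma_\nu$ for $n=\lceil C_0\ell m/\eta\rceil$ episodes to obtain $\hat\nu$.
3. Start an empty list. For $p=1,\dots,m$, let $(\nu_p,g_p)$ maximize $\hat\nu[\rho_{p-1}^g]$ over $\mathcal R\times\mathcal G$. Call the maximum $\beta_p$, and append $\pi_{g_p,h}$ to the list.
4. *Audit.* For each $i=1,\dots,j-1$, draw $\iota2^{j-i}$ independent uniform indices from $[m]$. Call $\mathrm{Certify}_i(\nu,g_p)$ for every drawn $p$ and every $\nu\in\mathcal R$.
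5. If $\frac1m\sum_p\beta_p>4\eta$, double $m$ and go to line 2.
6. For each $\nu\in\mathcal R$, let $\nu^+$ be $\nu$ followed by $q$ at stage $h$. Play the policy returned by $\mathrm{Complete}_{j-1}(\nu^+)$ for $n$ episodes. Delete every $f$ for which the batch average of
$$W_f=m\,\omega(\bar C_f(s_h))\,\mathbf 1\{a_h=\mathrm{center}(\bar C_f(s_h))\}\,e_h(f)$$
exceeds $22\eta$ in absolute value.
7. Install the list's rounding map at $(j,h)$, and mark the pair fresh.

The audit checks many entries coarsely and few entries finely. This schedule is Levin's work investment strategy (see Goldreich, 2017).

## 4 Theoretical guarantee

The notation $\tilde{\mathcal O}$ hides powers of $\log(2KHM/\delta)$. In bounds that involve $z_A$, it also treats $c$, $d_A$ and $L_A$ as constants.

**Theorem 5 (Regret of ZoomElim).** *Let $\delta\in(0,1)$, let Assumptions 1, 3 and 4 hold, and take $u=9200\,\iota\sqrt b=\tilde{\mathcal O}(\sqrt M)$ in (2). With probability at least $1-\delta$,*

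$$\mathrm{Reg}(K)\le\tilde{\mathcal O}\Big(H\inf_{0<\varepsilon\le1}\Big\{\varepsilon K+H^3M^4\log(2|\mathcal F|)\frac{N(\varepsilon)}{\varepsilon}\Big\}\Big).\tag{3}$$

*In particular,*

$$\mathrm{Reg}(K)\le\tilde{\mathcal O}\Big(H\big(H^3M^{4+d_A/2}\log(2|\mathcal F|)\big)^{\frac1{z_A+2}}K^{\frac{z_A+1}{z_A+2}}\Big).\tag{4}$$

When the backups of all hypotheses are Lipschitz in the action, low Bellman rank suffices.

**Theorem 6 (Bellman rank).** *Replace Assumption 4 by the following two conditions for each $h$.*

1. *For all $f$ and $s$, the map $a\mapsto\mathbb E[r_h+V_{f,h+1}(s_{h+1})\mid s_h=s,a_h=a]$ is $L_A$-Lipschitz.*
2. *The matrix of expected residuals $\mathbb E\,e_h(f)$, indexed by a stage-$h$ prefix $\nu$ and a hypothesis $f$ and computed under $\nu$ followed by $\pi_{f,h}$, has rank at most $M$.*

*Then (3) and (4) hold for the variant of ZoomElim in which Certify uses $\pi_f$ in place of every $\pi_f^i$.*

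**Corollary 7 (Two infinite-state models).** *Let Assumption 1 hold.*

*(a) In a block MDP with $S$ latent states whose decoders lie in a known finite class $\Phi$, (4) holds with $M=S$ and $\log|\mathcal F|=\log|\Phi|+\tilde{\mathcal O}(S)$, for any observation space.*

*(b) Let $\mathcal S=\mathbb R^{d_S}$ and $s_{h+1}=T_h(s_h,a_h)+\xi_h$. Here $\xi_h$ is independent standard Gaussian noise, and $T_h$ is unknown and measurable with $\|T_h\|_2\le R$. Under Assumption 3, (4) holds with $M=\mathcal O(R^2+\log2K)^{d_S}$.*

**Proposition 8 (Optimal exponents).** *Fix $z\in[0,d_A]$. For all $1\le n\le K$, there are a class with $\log|\mathcal F|=\mathcal O(n\log2K)$ and a family of instances with the following properties. Every instance satisfies Assumptions 1, 3 and 4 with $H=M=L_A=1$ and has $z_A\le z$. Every algorithm has expected regret $\Omega\big(n^{1/(z+2)}K^{(z+1)/(z+2)}\big)$ on some instance. The implied constants and $c$ depend only on $z$ and $d_A$.*

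Taking $n=K$ shows that some limit on the class is necessary. A structural condition is needed too, since realizability alone allows a sample complexity exponential in $H$ (Krishnamurthy et al., 2016).

**Proof sketch.** Appendix A contains the complete proofs. A box $C$ receives at most $1/\omega(C)$ points, so it contributes at most $1$ to $\sum_p\omega(C_p(s))$. Boxes that are not near-optimal at $s$ are charged to the gaps of their points. This argument takes place at a single state, so no union over states is formed.

The audit bounds the average gap of the list. Refinement therefore stops at $m\approx bN(\tau_j)/\eta_j$, with small bias and variance for every surviving hypothesis. Low rank limits the number of stored prefixes to $\tilde{\mathcal O}(HM)$. The main batches at level $j$ then use $\tilde{\mathcal O}(XN(\tau_j)/\tau_j^2)$ episodes, each with regret $\tilde{\mathcal O}(H\tau_j)$.

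**Comparisons.** The following family separates the rates. Take the dynamics of Corollary 7(b) with $d_S\ge d_A$. Take Lipschitz maps $\pi_h$ from $\mathcal S$ onto $\mathcal A$ and $U_h:\mathcal S\to[0,\frac14]$, drawn from a known family with logarithmic sup-norm entropy, and put $U_{H+1}=0$. Let the mean reward be

$$\tfrac12-\tfrac14\|a-\pi_h(s)\|_\infty+U_h(s)-\mathbb E[U_{h+1}(s_{h+1})\mid s,a].$$

Backward induction gives $V_h^\star=\frac{H-h+1}2+U_h$ and $\mathrm{gap}_h(s,a)=\frac14\|a-\pi_h(s)\|_\infty$. Thus $z_A=0$ with $c=\mathcal O(H)^{d_A}$, although every action is optimal somewhere. For fixed $H$ and fixed dimensions, the guarantees compare as follows, up to logarithms.

| Approach | Regret guarantee |
|---|---|
| Tabular ZoomQ, bound (1) | vacuous |
| Joint state-action zooming | at best $K^{(d_S+1)/(d_S+2)}$ |
| A finite-action method such as AVE on a uniform grid | at best $K^{(d_A+1)/(d_A+2)}$ |
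| Theorem 5 | $K^{1/2}$ |

Finite state spaces are the case $|\Phi|=1$ of Corollary 7(a). Arbitrary initial states can then be handled by running one copy per initial state, at a further factor of at most $S$. Our exponent of $K$ is never larger than that of (1), and it is smaller when $d_A>2z_A+2$. Our powers of $S$ and $H$ are higher. For finite $S$ this exponent also follows from joint zooming with the discrete metric on states, so the new content of Theorem 5 is its independence of $S$.

## 5 Conclusion

The action-only zooming rate does not require a table of states. Under realizability and low rank, a partition computed from a list of policies attains it on any state space.

**Limitations.** The guarantee is statistical, since the algorithm enumerates hypotheses. We do not claim that the powers of $H$ and $M$ are optimal. The factor $M^{d_A/2}$ in (4) arises because rounding errors are amplified by about $\sqrt M$ when they are transferred between prefixes.

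**Future work.** It remains to decide whether that factor is necessary, to find an oracle-efficient version, and to allow adversarial initial states in infinite state spaces.

## References

A. Agarwal and T. Zhang. Non-linear reinforcement learning in large action spaces: Structural conditions and sample-efficiency of posterior sampling. *COLT*, 2022.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

A. Bennett, N. Kallus, and M. Oprescu. Low-rank MDPs with continuous action spaces. *AISTATS*, 2024.

T. Cao and A. Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. *NeurIPS*, 2020.

K. Dong, J. Peng, Y. Wang, and Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. *COLT*, 2020.

S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.

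M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.

O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

T. Iyadomi, L. Xu, K. Nguyen, R. Parada, W. Chang, and S. Yogamani. ZoomQ: Adaptive action discretization for continuous-action RL. Manuscript.

N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

R. Kleinberg, A. Slivkins, and E. Upfal. Bandits and experts in metric spaces. *JACM*, 2019.

A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*, 2020.

C. Podimata and A. Slivkins. Adaptive discretization for adversarial Lipschitz bandits. *COLT*, 2021.

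S. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization in online reinforcement learning. *Operations Research*, 2023.

A. Slivkins. Contextual bandits with similarity information. *JMLR*, 2014.

Y. Song, L. Wu, D. Foster, and A. Krishnamurthy. Rich-observation reinforcement learning with continuous latent dynamics. *ICML*, 2024.

Y. Xu and A. Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv preprint, 2020.

## A Proofs

### A.1 Setup and notation

We use the normalized units of Section 3 and assume $K\ge4X$ until Appendix A.6. Write $\mathrm{gap}_h(\pi)$ for the function $s\mapsto\mathrm{gap}_h(s,\pi(s))$. For a prefix $\nu$ of stage $h$, define its loss, and its loss as predicted by $f$, by

$$G(\nu)=\sum_{t<h}\mathbb E^\nu\mathrm{gap}_t(s_t,a_t),\qquad D(\nu,f)=G(\nu)+\nu[V_h^\star-V_{f,h}].$$

Extending a prefix cannot decrease $G$. Telescoping gives $G(\nu)=\mathbb EV_1^\star(s_1)-\mathbb E^\nu\sum_{t<h}r_t-\nu[V_h^\star]$. For a full policy $\sigma$, the loss $G(\sigma)\in[0,1]$ is therefore its expected regret per episode. If $\sigma$ extends $\nu$, then

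$$G(\sigma)=D(\nu,f)+\sum_{t\ge h}\mathbb E^\sigma e_t(f).\tag{5}$$

The *cost* of a set of episodes is the sum of $G$ over the policies played in them. Finally, let

$$\psi^j_{f,h}(s)=\mathbb E\big[e_h(f)\mid s_h=s,\ a_h=\pi^j_{f,h}(s)\big].$$

### A.2 The per-state counting lemma

Put $\kappa=uH/2$. This equals $23\iota\,\tau_j/\eta_j$ for every $j$.

**Lemma 9 (Partition).** *Fix a list of length $m\ge H$, a stage $h$ and a state $s$, and let $a_p=\pi_p(s)$.*

*(a) $\rho_p(s,a)$ is nonincreasing in $p$. Moreover $\omega(C_p(s))=\rho_{p-1}(s,a_p)$ and $\omega(\bar C(s,a))\le2\rho_m(s,a)$.*

*(b) The kernel $q(\cdot\mid s)$ gives mass $1/(m\,\omega(C))$ to the center of each full box $C$.*

*(c) For all $I\subseteq[m]$ and $\varepsilon\in(0,1]$,*

$$\sum_{p\in I}\rho_{p-1}(s,a_p)\le N_h(s,\varepsilon)+\frac1\kappa\sum_{p\in I}\big(\varepsilon+\mathrm{gap}_h(s,a_p)\big).$$

*Proof.* Full boxes stay full, and a box receives a point only when all its strict ancestors are full. Hence $\bar C(s,a)$ is the parent of the largest non-full box containing $a$, and (a) follows. A full box equals $C_p(s)$ for exactly $1/\omega(C)$ indices, which gives (b).

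For (c), a box counted by $N_h(s,\varepsilon)$ receives at most $1/\omega(C)$ points, and each contributes $\omega(C)$. Such boxes contribute at most $N_h(s,\varepsilon)$ in total. If $C=C_p(s)$ is not counted, then $L\le2L_A/H$ gives

$$\kappa\,\omega(C)\le uL_Aw(C)<\varepsilon+\mathrm{gap}_h(s,a_p).\qquad\square$$

### A.3 The good event

**Lemma 10 (Concentration).** *With probability at least $1-\delta/2$, the following hold throughout the run.*

- **(E1)** *In each $\mathrm{Test}_i$ with $i\ge1$, every running sum of $e_t(f)-\mathbb E^\sigma e_t(f)$ has absolute value at most $n_i\theta_i/2$.*
- **(E2)** *In round $i$ of Complete, $|\hat\nu[V_{f,h}]-\nu[V_{f,h}]|\le\theta_i$ for all $f$.*
- **(E3)** *In line 2 of Build, $\nu[\phi]\le2\hat\nu[\phi]+\eta$ and $\hat\nu[\phi]\le2\nu[\phi]+\eta$ for every $\phi=\rho_p^g$ obtainable from a list of $p\le m$ policies of $\mathcal F$.*
- **(E4)** *In an audit, put $\Delta_p=\max_{\nu\in\mathcal R}\nu[\mathrm{gap}_h(\pi_{g_p,h})]$. If more than a fraction $2^{i-j}$ of the indices have $\Delta_p>11\tau_i$, then round $i$ draws one of them.*
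- **(E5)** *In line 6 of Build, the average of $W_f$ is within $\eta$ of its mean for every $f$ with $\nu[\rho_m^f]\le9\eta$.*

*Proof.* Condition on the history before a test, a batch, or a round of audit draws. Its samples are then independent and identically distributed. If it is cut short, imagine it continued to its full length.

Hoeffding's inequality, in its maximal form for (E1), bounds the failure probabilities of (E1) and (E2) by $2He^{-n_i\theta_i^2/18}$ and $2|\mathcal F|e^{-2n_i\theta_i^2}$.

In (E3) there are at most $(m+1)|\mathcal F|^{m+1}$ functions, all with values in $[0,1]$. For each of them, Bernstein's inequality gives $|\hat\nu[\phi]-\nu[\phi]|\le(\nu[\phi]+\eta)/2$ except with probability $2e^{-n\eta/10}$.

Event (E4) fails with probability at most $(1-2^{i-j})^{\iota2^{j-i}}\le e^{-\iota}$.

For (E5), we have $|W_f|\le2m$, and Lemma 9(a,b) gives $\mathbb EW_f^2\le4m\,\nu[\omega(\bar C_f)]\le72m\eta$. The variable $W_f$ depends on only two components of $f$. Bernstein's inequality therefore bounds the failure probability by $2|\mathcal F|^2e^{-n\eta/(150m)}$.

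For large $C_0$, each of these bounds is at most $e^{-\iota}$. At most $K$ tests and batches use an episode. Every audit follows its own batch and has fewer than $J$ rounds. The total failure probability is thus at most $K(J+1)e^{-\iota}\le\delta/2$. $\square$

We work on this event from now on.

### A.4 The invariants

We show that three statements hold throughout the run. All three hold initially.

- **(I1)** $f^\star\in\mathcal G$.
- **(I2)** Every stored prefix $\nu$ with tag $j$ has $G(\nu)\le40J\tau_j$.
- **(I3)** If $(j,h)$ is fresh, then for all $\nu\in\mathcal R_{j,h}$ and $f\in\mathcal G$,
$$|\nu[\psi^j_{f,h}]|\le23\eta_j,\qquad \nu[\mathrm{gap}_h(\pi_{f,h})]\le\nu[\mathrm{gap}_h(\pi^j_{f,h})]+18\eta_j.$$

Deleting hypotheses preserves (I3). So does storing a prefix, because every pair whose set $\mathcal R_{j,h}$ changes is marked stale. Each of the next three lemmas assumes that the invariants hold when the call begins.

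A call $\mathrm{Certify}_j(\nu,f)$ is *admissible* if all pairs of level at most $j$ are fresh, $f\in\mathcal G$, and $D(\nu,f)\le36J\tau_j$.

**Lemma 11 (Certify).** *An admissible call preserves the invariants and has the following properties.*

*(a) Each $\mathrm{Test}_i$ within it costs $\tilde{\mathcal O}(H^2\ell/\tau_i)$.*

*(b) If it returns $\sigma$, then $G(\sigma)\le D(\nu,f)+2\tau_j$.*

*(c) If it stores a prefix $\mu$ of stage $t$ with tag $i$, then $\psi=\psi^i_{f,t}$ satisfies $\mu[\psi]>\theta_i/2$. Every earlier stored prefix $\mu'$ with this stage and tag has $|\mu'[\psi]|\le23\eta_i$.*

*Proof.* Every tested policy $\sigma$ extends $\nu$. Consider a test at level $i\ge1$ that lasts $k$ episodes. It had not failed after $k-1$ episodes, so (E1) gives $(k-1)\mathbb E^\sigma e_t(f)\le\frac32n_i\theta_i$ for all $t\ge h$. By (5),

$$kG(\sigma)\le1+n_i\big(36J\tau_j+\tfrac32\tau_i\big).$$

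Since $i\le j$, this proves (a).

If the test passes, then $\mathbb E^\sigma e_t(f)\le\frac32\theta_i$ for all $t\ge h$, and so

$$G(\sigma)\le D(\nu,f)+2\tau_i.\tag{6}$$

This proves (b). Inequality (6) also holds for $i=0$, because $G\le1$ and $D\ge-1$. If the test fails and reports $t$, then (E1) gives $\mathbb E^\sigma e_t(f)>\theta_i/2$.

Now suppose that $\mu$ is stored with stage $t$ and tag $i$. At the start of the iteration of line 2 with level $i$, the policy $\sigma$ uses $\pi_f^i$ from stage $t_0$ on. In that iteration $t_0\le t\le t_1-1$, and all later changes to $\sigma$ concern stages $t_1$ and beyond. This has two consequences.

First, $\mu$ is a prefix of $\sigma^{t_1-1}$, which passed at level $i-1$. By (6),

$$G(\mu)\le36J\tau_j+4\tau_i\le40J\tau_i,$$

so (I2) is preserved.

Second, the final policy follows $\mu$ and then plays $\pi^i_{f,t}$. It failed at some level $i'\le i$ and reported $t$, so $\mu[\psi]>\theta_{i'}/2\ge\theta_i/2$. The bound for $\mu'$ is (I3) for the pair $(i,t)$, which was fresh. $\square$

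A call $\mathrm{Complete}_j(\nu)$ is *admissible* if all pairs of level at most $j$ are fresh and $G(\nu)\le33J\tau_j$.

**Lemma 12 (Complete).** *An admissible call makes only admissible calls to Certify and preserves the invariants. Its policies satisfy $G(\sigma_i)\le G(\nu)+5\tau_i$. On return, every $f\in\mathcal G$ satisfies $D(\nu,f)\le G(\nu)+8\tau_j$.*

*Proof.* The claims are immediate for stage $H+1$ and for level $0$. Consider round $i\ge1$, and drop the stage index. By (I1), (E2) and the choice of $f_i$,

$$\nu[V_{f_i}]\ge\nu[V^\star]-2\theta_i-\zeta\ge\nu[V^\star]-3\tau_i.$$

Hence $D(\nu,f_i)\le G(\nu)+3\tau_i\le36J\tau_i$, and the call to Certify is admissible. If it returns, Lemma 11(b) gives $G(\sigma_i)\le G(\nu)+5\tau_i$.

Since $G(\sigma_i)\ge G(\nu)$, Lemma 11(b) also gives $\nu[V_{f_i}]\le\nu[V^\star]+2\tau_i$. Therefore

$$\hat\nu[V_{f_i}]-\hat\nu[V_{f^\star}]\le2\tau_i+2\theta_i+\zeta\le5\tau_i,$$

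and $f^\star$ survives. Every survivor $f$ has $\hat\nu[V_f]\ge\hat\nu[V_{f^\star}]-5\tau_i$, and hence $\nu[V_f]\ge\nu[V^\star]-8\tau_i$. $\square$

**Lemma 13 (Build).** *Suppose that all pairs of level below $j$ are fresh. Then $\mathrm{Build}(j,h)$ makes only admissible calls and preserves the invariants. Each episode of the batches in lines 2 and 6 costs $\mathcal O(J\tau_j)$. Every value of $m$ that is used satisfies $m\le4|\mathcal R|N(\tau_j)/\eta_j$.*

*Proof.* The argument applies up to the moment, if any, at which the call is abandoned.

*The audit.* By (I2), each $\nu\in\mathcal R$ has $G(\nu)\le20J\tau_{j-1}$, so the calls in line 1 are admissible. After them, Lemma 12 gives

$$D(\nu,g)\le G(\nu)+8\tau_{j-1}\le28J\tau_{j-1}\qquad(\nu\in\mathcal R,\ g\in\mathcal G).$$

The calls in the audit are therefore admissible too.

If $\mathrm{Certify}_i(\nu,g_p)$ returns $\sigma$, then $G(\sigma)\le G(\nu)+10\tau_i$. In particular, $\nu[\mathrm{gap}_h(\pi^i_{g_p,h})]\le10\tau_i$. Since $\nu\in\mathcal R_{i,h}$ and $(i,h)$ is fresh, (I3) bounds the unrounded gap by $10\tau_i+18\eta_i\le11\tau_i$.

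Thus, in a completed audit, every index drawn in round $i$ has $\Delta_p\le11\tau_i$. By (E4), at most a fraction $2^{i-j}$ of all indices violate this bound. Since $\Delta_p\le1$,

$$\frac1m\sum_p\Delta_p\le11\tau_{j-1}+\sum_{i=1}^{j-1}11\tau_{i-1}2^{i-j}=22j\tau_j.\tag{7}$$

*The length of the list.* Apply Lemma 9(c) with $\varepsilon=\tau_j$ and $I=\{p:\nu_p=\nu\}$. Integrate against $\nu$, and sum over $\nu\in\mathcal R$. By (7) and $j\le\iota$,

$$\sum_p\nu_p[\rho_{p-1}^{g_p}]\le|\mathcal R|N(\tau_j)+\frac{23j\tau_jm}{\kappa}\le|\mathcal R|N(\tau_j)+m\eta.$$

Then (E3) gives $\frac1m\sum_p\beta_p\le3\eta+2|\mathcal R|N(\tau_j)/m$. Line 5 can therefore double $m$ only when $m<2|\mathcal R|N(\tau_j)/\eta$. The first value of $m$ is at most $2/\eta$, and $\mathcal R$ is nonempty for a stale pair. The bound on $m$ follows.

*The exploration policy.* Suppose that line 6 is reached. Lemma 9(a) and the greedy choice give $\hat\nu[\rho_m^g]\le\hat\nu[\rho_{p-1}^g]\le\beta_p$ for every $p$. By the stopping rule and (E3), all $\nu\in\mathcal R$ and $g\in\mathcal G$ satisfy

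$$\nu[\rho_m^g]\le9\eta,\qquad\frac1m\sum_p\nu[\rho_{p-1}^{g_p}]\le9\eta.\tag{8}$$

The gap at the center of $C_p(s)$ exceeds the gap at $\pi_{g_p,h}(s)$ by at most $\rho_{p-1}^{g_p}(s)$. So (7) and (8) give

$$G(\nu^+)\le40J\tau_j+22J\tau_j+9\eta\le63J\tau_j\le33J\tau_{j-1}.$$

The calls in line 6 are thus admissible. Lemma 12 bounds the cost of each batch episode in lines 2 and 6 by $63J\tau_j+5\tau_{j-1}$.

*The elimination.* Let $\pi^j_{f,h}$ and $\psi^j_{f,h}$ refer to the new rounding map. Lemma 9(b) gives $\mathbb EW_f=\nu[\psi^j_{f,h}]$, and by (8), event (E5) applies to every $f\in\mathcal G$.

Rounding changes the gap at $s$ by at most $\omega(\bar C_f(s))$, and $\nu[\omega(\bar C_f)]\le18\eta$. This is the second part of (I3).

By Assumption 3, $\psi^j_{f^\star,h}$ is pointwise within $2\zeta$ of $\mathrm{gap}_h(\pi^j_{f^\star,h})$. Hence $|\nu[\psi^j_{f^\star,h}]|\le3\zeta+18\eta\le21\eta$, and $f^\star$ survives. Every survivor has $|\nu[\psi^j_{f,h}]|\le23\eta$, which is the first part of (I3). $\square$

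The main loop always selects a stale pair of smallest level. Its call to $\mathrm{Complete}_J$ is admissible because the empty prefix has loss $0$. By induction over the run, the invariants always hold and every call is admissible.

### A.5 The number of stored prefixes

The next lemma is a determinant form of the volumetric argument of Jiang et al. (2017).

**Lemma 14 (Rank bound).** *Fewer than $b$ prefixes are stored with any given stage and tag. In particular, $|\mathcal R_{j,h}|\le Jb$.*

*Proof.* Suppose that $\mu_1,\dots,\mu_b$ are stored in this order with stage $t$ and tag $i$. Let $\psi_1,\dots,\psi_b$ be the functions of Lemma 11(c), each bounded by $2$. Let $x_p$ be the measure from Assumption 4 that approximates the law of $s_t$ under $\mu_p$.

The matrix $A_{pp'}=\int\psi_p\,dx_{p'}$ has rank $M'\le M$, and its entries are bounded by $4$. Each entry is within $2\zeta\le2\eta_i$ of $\mu_{p'}[\psi_p]$. With $\alpha=60\eta_i$, Lemma 11(c) gives

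$$|A_{pp'}|\le\alpha\quad(p'<p),\qquad A_{pp}\ge(100\sqrt b-2)\eta_i\ge\sqrt b\,\alpha.\tag{9}$$

Choose $M'$ columns that span the largest volume, which form a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every column is a combination of them with coefficients in $[-1,1]$. Thus $A_{pp'}=\langle v_p,y_{p'}\rangle$ for vectors in $\mathbb R^{M'}$ with $\|v_p\|_\infty\le4$ and $\|y_{p'}\|_\infty\le1$.

Let $\gamma=\alpha^2/(16M)$ and $\Sigma_p=\gamma I+\sum_{p'<p}y_{p'}y_{p'}^\top$. By (9), $v_p^\top\Sigma_pv_p\le p\alpha^2\le A_{pp}^2$. Cauchy–Schwarz then gives $y_p^\top\Sigma_p^{-1}y_p\ge1$, so $\det\Sigma_{p+1}\ge2\det\Sigma_p$. Bounding the last determinant through its trace, and using $\alpha\ge\zeta$, we get

$$2^b\le(1+b/\gamma)^M\le(1+16MbK)^M.$$

Since $b=M\iota$, this says $2^\iota\le1+16M^2\iota K$, which is false for large $C_0$. $\square$

### A.6 Proof of Theorem 5

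Since $N\ge1$, every $\varepsilon\in(0,1]$ satisfies

$$2\sqrt{XK}\le\varepsilon K+XN(\varepsilon)/\varepsilon.\tag{10}$$

If $K<4X$, the normalized regret is at most $K\le2\sqrt{XK}$, and (3) follows. Assume now that $K\ge4X$.

**Step 1: counting calls.** By Lemma 14, fewer than $JHb$ prefixes are stored. Each makes at most $J$ pairs stale and interrupts one call of the main loop. The main loop therefore makes $\tilde{\mathcal O}(Hb)$ calls.

**Step 2: tests, completions and audits.** Put $Y=H^2\ell/\tau_J$. Line 2 of Certify is entered at most $JHb$ times, and it runs $\mathcal O(J\log2H)$ tests each time. By Lemma 11(a), its total cost is $\tilde{\mathcal O}(HbY)$. We exclude these tests from the counts below.

By Lemmas 11(a) and 12, round $i$ of Complete costs $\tilde{\mathcal O}(H^2\ell/\tau_i)$. A whole call thus costs $\tilde{\mathcal O}(Y)$, and Build makes at most $2Jb$ such calls. One audit costs

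$$\sum_{i<j}\iota2^{j-i}\cdot Jb\cdot\tilde{\mathcal O}(H^2\ell/\tau_i)=\tilde{\mathcal O}(bY).$$

An audit is preceded by at least $m$ episodes, so each Build contains at most $1+\log_2K$ audits. By Step 1, all these costs sum to

$$\tilde{\mathcal O}(Hb^2Y)\le\tilde{\mathcal O}(X/\tau_J)\le\tilde{\mathcal O}(\sqrt{XK}).$$

**Step 3: the batches of Build.** By Lemmas 13 and 14, the batches in lines 2 and 6 of one call at level $j$ contain

$$\tilde{\mathcal O}\big(b^2\ell N(\tau_j)/\eta_j^2\big)=\tilde{\mathcal O}\big(H^2b^3\ell N(\tau_j)/\tau_j^2\big)$$

episodes. Over all calls at level $j$, this gives $\tilde{\mathcal O}(XN(\tau_j)/\tau_j^2)$ episodes, each of cost $\mathcal O(J\tau_j)$.

Fix $\varepsilon\in(0,1]$. The levels with $\tau_j\ge\varepsilon$ cost $\tilde{\mathcal O}(XN(\varepsilon)/\varepsilon)$. The other levels use at most $K$ episodes in total, and so cost $\tilde{\mathcal O}(\varepsilon K)$.

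**Step 4: collecting.** By Lemma 12, playing the final policy costs at most $5\tau_JK\le10\sqrt{XK}$. The difference between regret and total cost is a sum of $K$ bounded martingale differences. By Azuma's inequality, it is $\mathcal O(\sqrt{K\iota})$ with probability at least $1-\delta/2$. Adding all terms, applying (10), and multiplying by $H$ proves (3).

**Step 5: the zooming dimension.** Return to the original units. A box of side $w$ counted in (2) has $uw\ge\varepsilon/L_A$, and its closure meets $\{a:\mathrm{gap}_h(s,a)\le HL_Auw\}$.

If $uw\le1$, a maximal packing and Definition 2 cover this set by at most $c(uw)^{-z_A}$ balls of radius $uw$. Each ball meets at most $(4u)^{d_A}$ closed boxes of side $w$. If $uw>1$, there are only $w^{-d_A}\le u^{d_A}(uw)^{-z_A}$ boxes of side $w$ in all. Summing over dyadic sides gives

$$N(\varepsilon)\le c\,(4u)^{d_A}(L_A/\varepsilon)^{z_A}\log_2(2uL_A/\varepsilon).$$

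Substitute this into (3) with $\varepsilon=\big(H^3M^{4+d_A/2}\log(2|\mathcal F|)/K\big)^{1/(z_A+2)}$ to obtain (4). If this value exceeds $1$, then (4) follows from $\mathrm{Reg}(K)\le HK$. $\square$

### A.7 Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Use normalized units, and let $\psi_{f,h}$ be the conditional mean residual at the unrounded action $\pi_{f,h}(s)$. By condition 1, the backup of $f$ varies by at most $\min\{2,Lw(C)\}\le2\omega(C)$ over a box $C$. At the end of Build, (8) therefore gives

$$|\nu[\psi_{f,h}]|\le23\eta_j+36\eta_j=59\eta_j\qquad(\nu\in\mathcal R_{j,h},\ f\in\mathcal G).$$

Use this statement in place of (I3). The second part of (I3) is no longer needed, because the audit now bounds the unrounded gap directly.

Lemma 11(c) then holds with $\psi_{f,t}$ and $59\eta_i$. In Lemma 14, take $A_{pp'}=\mu_{p'}[\psi_p]$. This matrix has rank at most $M$ by condition 2, and it satisfies (9). Assumption 4 was used nowhere else, so the rest of the proof is unchanged. $\square$

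*Proof of Corollary 7.* (a) In a block MDP, a decoder maps the observation to a latent state. Rewards and latent transitions depend only on that state and the action, and each observation is drawn from the emission law of its latent state. The law of $s_h$ is thus a mixture of $S$ emission laws, which gives $M=S$. Also, $Q_h^\star$ depends on the observation only through the decoder.

Let $\mathcal F$ consist of the pairs formed from a decoder in $\Phi$ and, for each latent state, an action on a grid of mesh $\zeta/L_A$ and a value on a grid of mesh $\zeta$. Then Assumption 3 holds, and $\log|\mathcal F|\le\log|\Phi|+\mathcal O(Sd_A\log(2KHL_A))$.

(b) Let $\varphi$ be the standard Gaussian density. Given $T_h(s_h,a_h)=x$, the next state has density $\varphi(y)e^{-\|x\|_2^2/2}e^{\langle x,y\rangle}$. Truncate the series of the last factor at degree $p$. Since $\sum_{k>p}|t|^k/k!\le2^{-p}e^{2|t|}$, the $L^1$ error is at most $2^{1-p}e^{2R^2}$. This is at most $\zeta$ for some $p=\mathcal O(R^2+\log2K)$.

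The truncated densities, and all their mixtures over $x$, equal $\varphi$ times a polynomial of degree at most $p$. These functions form a space of dimension at most $(p+1)^{d_S}$. At stage $1$ there is only one state distribution. $\square$

### A.8 Proof of Proposition 8

We use the standard hidden-bump construction (Kleinberg et al., 2019; Slivkins, 2014).

Let $E\subseteq\mathcal A$ be a compact set whose $r$-packing numbers are $\Theta(r^{-z})$. For $0<z<d_A$, take a product of self-similar Cantor sets of dimension $z/d_A$. For $z=d_A$, take $\mathcal A$, and for $z=0$, take four points. Put $\varepsilon=c_1(n/K)^{1/(z+2)}$ for a small constant $c_1$. Choose a $2\varepsilon$-separated set $E'\subseteq E$ with $k=\Theta(\varepsilon^{-z})$ points, where $k\ge4$.

The state is uniform on $[n]$. For each $y\in(E')^n$, let rewards be Bernoulli with mean

$$\tfrac12-\tfrac14\mathrm{dist}(a,E)+\tfrac14\big(\varepsilon-\|a-y_s\|_\infty\big)_+\ \in\ [\tfrac14,\tfrac34].$$

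This mean is $1$-Lipschitz in $a$ and is maximized at $y_s$. The gap is at least $\frac14\mathrm{dist}(a,E)$, so the set in Definition 2 lies within distance $40r$ of $E$. Hence $z_A\le z$ for a suitable $c$. The $k^n$ pairs $(s\mapsto y_s,\ \frac12+\frac\varepsilon4)$ form a realizable class of the stated size, and $M=1$.

Fix a state $s$ and the other coordinates of $y$. Let $\mathbb P_x$ be the law of the run when $y_s=x$, and let $\mathbb P_0$ be its law when the bump at $s$ is removed. Let $F_x$ be the fraction of episodes in which the algorithm, given its past and its random seed, would act at distance less than $\varepsilon$ from $x$ if shown $s$. Then $\sum_{x\in E'}F_x\le1$.

The chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_x)\le\varepsilon^2(K/n)\,\mathbb E_0F_x$. By the inequalities of Pinsker and Jensen, for small $c_1$,

$$\frac1k\sum_{x\in E'}\mathbb E_xF_x\le\frac1k+\sqrt{\frac{\varepsilon^2K}{2nk}}\le\frac12.$$

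An action at distance at least $\varepsilon$ from $y_s$ has gap at least $\varepsilon/4$. For uniformly random $y$, each state therefore contributes expected regret at least $\varepsilon K/(8n)$. Summing over the states gives $\varepsilon K/8=\Omega\big(n^{1/(z+2)}K^{(z+1)/(z+2)}\big)$. $\square$
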